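\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{input:}}
\algrenewcommand\algorithmicensure{\textbf{output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}

\title{On the optimal oracle complexity of\\ Generalized Newton Inexact ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper introduces sliding GeNI-ADMM, a variant of the Generalized Newton Inexact ADMM of Frangella, Diamandis, Stellato and Udell.
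Their method reaches error $\bigO(1/t)$ with $t$ ADMM sweeps, $t$ gradients and $t$ Hessian approximations, provided the approximations vary summably.
Ours attains the same form of bound with nearly the same number of sweeps and no restriction on that variation.
When the Hessian is Lipschitz and is approximated to within $\delta$, it needs only $\bigO(\sqrt{\delta t}+t^{2/7})$ gradients and Hessian approximations.
This count is optimal among deterministic methods, and neither $\delta$ nor any smoothness constant has to be known.
For quasi-self-concordant losses, such as the logistic loss, exact Hessians reduce the count to $\bigO(\log^2t)$.
\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) splits a composite convex problem into two simpler subproblems \cite{boyd}.
In large learning problems one of them contains the loss, and hence all of the data, so it is too expensive to solve exactly.
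NysADMM \cite{zhao} replaces it by one inexact Newton step.
Frangella, Diamandis, Stellato and Udell \cite{geni} placed this idea in a general framework, GeNI-ADMM.
Their main theorem bounds the suboptimality and the infeasibility after $t$ iterations by $\bigO(1/t)$.

That theorem has three limitations.
First, the quadratic model of the loss is rebuilt at each iteration, so accuracy $\epsilon$ takes $\bigO(1/\epsilon)$ gradients and Hessian approximations.
Second, the approximations must vary summably along the trajectory.
This is assumed rather than proved for true Hessians, and there is no reason to expect it of freshly drawn sketches.
Third, the constant in the bound grows with the curvature of the loss, even when the model is exact.

We remove all three limitations by running many ADMM sweeps on each model and using an accelerated outer loop to decide when to build the next.
For problems of this type, the best evaluation count we know of that is compatible with $\bigO(1/\epsilon)$ splitting steps is $\bigO(\epsilon^{-1/2})$, due to first-order sliding methods \cite{loz}.
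With exact Lipschitz Hessians we obtain $\bigO(\epsilon^{-2/7})$, which cannot be improved even for smooth unconstrained problems.
The order of the number of sweeps does not change.

\subsection{Contributions}
\begin{enumerate}
\item We prove the error bounds of \cite[Theorem 1]{geni} for a sliding variant of GeNI-ADMM.
The Hessian approximations need not vary slowly, be positive definite, or majorize the loss, and they do not enter the constant in the error bounds.
\item For any fixed $\eta\in(0,1]$, the method uses $(1+4\eta)t+o(t)$ sweeps and $\bigO(\sqrt{\delta t}+t^{2/(4+3\nu)})$ evaluations of a loss with $\nu$-H\"older Hessian (Theorem~\ref{thm:main}).
For $\nu=1$ this matches known lower bounds, with no logarithmic factor.
\item With exact Hessians, the same method uses $\bigO(\log^2t)$ evaluations of a quasi-self-concordant loss (Theorem~\ref{thm:qsc}).
\item We obtain versions of NysADMM and sketch-and-solve ADMM whose guarantees require no hypothesis on the trajectory.
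\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:problem} recalls the problem and the result of \cite{geni}.
Section~\ref{sec:method} describes the method and related work, and Section~\ref{sec:prelim} collects assumptions and elementary estimates.
Theorems~\ref{thm:main} and~\ref{thm:qsc} are proved in Sections~\ref{sec:main} and~\ref{sec:qsc}, and applied in Section~\ref{sec:apps}.

\subsection{Notation and preliminaries}
All spaces are finite-dimensional real inner-product spaces.
For a symmetric positive semidefinite (psd) operator $H$ we write $\|x\|_H^2=\ip{Hx}{x}$, and $\preceq$ is the Loewner order.
The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

\section{Problem statement and ADMM}\label{sec:problem}

With $w=(x,z)$ and linear operators $M$ and $N$, the problem is
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\mbox{minimize} & F(w):=f_1(x)+f_2(x)+g(z)\\
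\mbox{subject to} & r(w):=Mx+Nz=0.
\end{array}
\end{equation}
All three functions are convex, and $f_2$ is the smooth part that will be approximated.
Constraints $x\in X$ and $z\in Z$ are included in $f_1$ and $g$ as indicator functions.
The optimal value is $p^\star$.

A \emph{sweep} of ADMM minimizes the augmented Lagrangian in $x$, then in $z$, and then updates the scaled multiplier $u$.
In sweep $k$, GeNI-ADMM replaces $f_2$ by its linearization at $x^k$ plus $\frac12\|x-x^k\|^2_{\Theta^k}$, adds $\frac12\|z-z^k\|^2_{\Psi^k}$ to the $z$-subproblem, and solves both subproblems inexactly.
By \cite[Theorem 1]{geni}, the average $\bar w$ of $t$ iterates satisfies
\begin{equation}\label{eq:target}
F(\bar w)-p^\star\le\frac{\Gamma}{t},\qquad
\|r(\bar w)\|\le\frac2t\sqrt{\frac{\Gamma}{\rho}+\|u^\star\|^2}.
\end{equation}
There $\rho$ is the penalty parameter, and $\Gamma$ is
\[
\tfrac12\|x^1-x^\star\|_{\Theta^1}^2+\tfrac12\|z^1-z^\star\|^2_{\Psi^1+\rho N^TN}
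\]
plus terms for the subproblem errors and the variation of the metrics.
The hypotheses include majorization of the loss by its model, bounds $0\prec\theta_{\min}I\preceq\Theta^k\preceq\theta_{\max}I$, and
\begin{equation}\label{eq:variation}
\|x^k-x^\star\|^2_{\Theta^k}\le(1+\zeta^{k-1})\|x^k-x^\star\|^2_{\Theta^{k-1}},\qquad \zeta^k\ge0,\quad\textstyle\sum_k\zeta^k<\infty,
\end{equation}
together with the analogue of \eqref{eq:variation} for $\Psi^k$.

\begin{remark}\label{rem:diverge}
Condition \eqref{eq:variation} cannot be dropped without changing the algorithm, because of the usual instability of switched systems.
On the real line, take $f_1=0$, $f_2(x)=-x$, $Z=\{0\}$, $M=-N=\rho=1$, and start at the origin.
If $\Theta^k=\cot^2\vartheta$, an exact sweep rotates $(x\cot\vartheta,\,u-1)$ by $\vartheta$ and scales it by $\cos\vartheta$.
Two sweeps with $\vartheta=\pi/4$ followed by five with $\vartheta=\pi/10$ therefore return $x$ to $0$ and multiply $u-1$ by $-\frac12\cot(\pi/10)\cos^5(\pi/10)\approx-1.197$.
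If this pattern is repeated, $|r(\bar w)|=|u^{t+1}|/t$ is unbounded.
\end{remark}

\section{Sliding Generalized Newton Inexact ADMM}\label{sec:method}

The method proceeds in \emph{stages}, each of which builds one quadratic model.
A stage consists of one or more \emph{trials}.
Each trial performs a \emph{run} of ADMM sweeps on the model and then tests the result.

\paragraph{Function approximation.}
The output $\bar w^k$ is a weighted average of total weight $A_k$.
Stage $k$ tries to add a new point with weight $a_k$, which would make up the fraction $\tau_k=a_k/(A_k+a_k)$ of the average.
We therefore model $x\mapsto\tau_k^{-1}f_2((1-\tau_k)\bar x^k+\tau_kx)$ around the point $\hat x^{k-1}$ added by the previous stage:
\begin{equation}\label{eq:model}
y^k=(1-\tau_k)\bar x^k+\tau_k\hat x^{k-1},\qquad
\phi_k(x)=\ip{\nabla f_2(y^k)}{x}+\frac{\tau_k}{2}\|x-\hat x^{k-1}\|^2_{\Theta^k}.
\end{equation}
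Here $\Theta^k$ is any psd approximation to the Hessian at $y^k$.

\paragraph{Augmented Lagrangian linearization.}
Sweeps are numbered $j=1,2,\dots$ over the whole computation.
Sweep $j$ may use a proximal term with matrix $\Psi^j=\operatorname{diag}(\Psi_x^j,\Psi_z^j)$, where $0\preceq\Psi^j\preceq\bar\Psi$ for a fixed $\bar\Psi$.
After the sweep produces $w^+$, the center $c=(c_x,c_z)$ of this term moves to any solution $c^+$ of
\begin{equation}\label{eq:center}
\bar\Psi(c^+-c)=\Psi^j(w^+-c).
\end{equation}
A solution exists because the range of $\bar\Psi$ contains that of $\Psi^j$.
If $\Psi^j\equiv\bar\Psi$ one can take $c^+=w^+$, as usual.
If $\bar\Psi$ is a multiple of the identity, \eqref{eq:center} costs one matrix-vector product.

\paragraph{Inexact subproblem solve.}
We measure errors in the optimality condition.

\begin{definition}[$\varepsilon$-solution]\label{def:inexact}
Let $h$ be proper, closed and convex, and let $q$ be a convex quadratic.
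We write $\xi\overset{\varepsilon}{\approx}\argmin(h+q)$ if $\xi\in\operatorname{dom}h$ and
\[
h(\xi)-h(\xi')+\ip{\nabla q(\xi)}{\xi-\xi'}\le\varepsilon(1+\|\xi'\|)\quad\text{for all }\xi'.
\]
\end{definition}

Below, $h$ is $f_1$ or $g$.
The condition holds if some residual $p\in\partial_{\varepsilon'}h(\xi)+\nabla q(\xi)$ satisfies $\varepsilon'+\|p\|(1+\|\xi\|)\le\varepsilon$, where $\partial_{\varepsilon'}$ is the $\varepsilon'$-subdifferential.
Lemmas 3 and 4 of \cite{geni} derive inequalities of this kind from the criteria used there, with constants that depend on a bound on the iterates.
Here the tolerance is instead scaled by the norm of the returned point, which makes the constant explicit.

\begin{algorithm}[H]
\caption{$\mathrm{Run}(\phi,v,\lambda,s)$}\label{alg:run}
\begin{algorithmic}
\Require model $\phi$, anchor $v$, weight $\lambda>0$, state $s$
\State $T=\lceil\lambda\rceil$, \quad $(z,u,c)=s$
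\For{$T$ consecutive sweeps $j$}
\State $x^+\overset{\varepsilon^j}{\approx}\argmin_x\{f_1(x)+\phi(x)+\frac{\sigma}{2\lambda}\|x-v\|^2+\frac\rho2\|Mx+Nz+u\|^2+\frac12\|x-c_x\|^2_{\Psi^j_x}\}$
\State $z^+\overset{\varepsilon^j}{\approx}\argmin_{z'}\{g(z')+\frac\rho2\|Mx^++Nz'+u\|^2+\frac12\|z'-c_z\|^2_{\Psi^j_z}\}$
\State $w^+=(x^+,z^+)$, \quad $u^+=u+r(w^+)$, \quad $c^+$ from \eqref{eq:center}
\State $(z,u,c)\gets(z^+,u^+,c^+)$
\EndFor
\Ensure the mean of the $T$ points $w^+$, and the state $(1-\frac\lambda T)s+\frac\lambda T(z,u,c)$
\end{algorithmic}
\end{algorithm}

\paragraph{Backtracking with mixing.}
A run never evaluates $f_2$.
After it ends, one gradient is used to check the model.
If the check fails, the run is repeated with half the weight.
The rejected runs are kept, and the next candidate is a convex combination of all runs of the stage.
The test uses the Bregman divergence
\[
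D(x,y)=f_2(x)-f_2(y)-\ip{\nabla f_2(y)}{x-y}\ge0 .
\]

\begin{algorithm}[H]
\caption{Sliding GeNI-ADMM}\label{alg:main}
\begin{algorithmic}
\Require $w^1=(x^1,z^1)\in\operatorname{dom}F$, penalty $\rho>0$, regularization $\sigma>0$, growth rate $\eta\in(0,1]$
\State $A_1=0$, \ $a_1=1$, \ $E_0=0$, \ $\bar w^1=w^1$, \ $v^1=\hat x^0=x^1$, \ $s^1=(z^1,0,w^1)$
\For{stage $k=1,2,\dots$}
\State $\tau_k=a_k/(A_k+a_k)$; form $y^k$, $\Theta^k$ and $\phi_k$ as in \eqref{eq:model}
\For{trial $m=0,1,\dots$}
\State $\lambda_m=2^{-m}a_k$, \quad $(w_m,s_m)=\mathrm{Run}(\phi_k,v^k,\lambda_m,s^k)$, \quad where $w_m=(x_m,z_m)$
\State $\pi_i=8^i/(1+8+\dots+8^m)$ for $0\le i\le m$
\State $b=\sum_i\pi_i\lambda_i$, \quad $\hat w=(\hat x,\hat z)=b^{-1}\sum_i\pi_i\lambda_iw_i$, \quad $\hat s=\sum_i\pi_is_i$
\State $d=\sum_i\pi_i(x_i-v^k)$, \quad $P=\sum_i\pi_i\|x_i-v^k\|^2$, \quad $S=P+E_{k-1}/8$
\State $\tilde y=(1-\tau_k)\bar x^k+\tau_k\hat x$, \quad $e=\nabla f_2(\tilde y)-\nabla\phi_k(\hat x)$
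\State $B=(bA_k/a_k)\,D(\bar x^k,\tilde y)$, \quad $E=S+B/\sigma$
\State \textbf{if} $b\|e\|\le\frac{\sigma}{10}\sqrt E$ \textbf{then} accept the trial and leave the loop
\EndFor
\State record the accepted values as $m_k$, $b_k$, $\hat x^k$, $\tilde y^k$, $B_k$, $E_k$
\State $A_{k+1}=A_k+b$, \quad $\bar w^{k+1}=(A_k\bar w^k+b\hat w)/A_{k+1}$
\State $v^{k+1}=v^k+d-(b/\sigma)e$, \quad $s^{k+1}=\hat s$
\State $a_{k+1}=(1+\eta)a_k$ if $m_k=0$, and $a_{k+1}=2^{-m_k}a_k$ otherwise
\EndFor
\Ensure the sequence $\bar w^k=(\bar x^k,\bar z^k)$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

Table~\ref{tab:related} lists the closest results.
The ergodic $\bigO(1/t)$ rate of ADMM is classical \cite{heyuan}, and summable variation is the standard condition for variable metrics \cite{he2002}.
Ouyang, Chen, Lan and Pasiliao \cite{ouyang} accelerate the part of the error that comes from linearizing the loss, but still use one gradient per sweep.

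\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Splitting steps & Evaluations of $f_2$ & Hessian approximations\\
\midrule
Ouyang et al.\ \cite{ouyang} & $\bigO(t)$ & $\bigO(t)$ & none\\
Frangella et al.\ \cite{geni} & $t$ & $t$ & summable variation\\
Lan, Ouyang, Zhou \cite{loz} & $\bigO(t)$ & $\bigO(\sqrt t)$ & none\\
\cite{carmon,kovalev} & no splitting & $\bigO(t^{2/7})$ & exact\\
\cite{chen,agafonov} & no splitting & $\bigO(\sqrt{\delta t}+t^{2/7})$ & error $\delta$\\
\textbf{This work} & $(1+4\eta)t+o(t)$ & $\bigO(\sqrt{\delta t}+t^{2/7})$ & error $\delta$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\bigO(1/t)$ for a smooth loss with Lipschitz Hessian. ``No splitting'' means that each step minimizes a regularized model of the whole problem.}
\label{tab:related}
\end{table}

Skipping gradients, with inner bounds that telescope across outer iterations, is Lan's gradient sliding \cite{lan}.
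It was extended to linear constraints in \cite{loz}.
Kamzolov, Gasnikov and Dvurechensky \cite{kamzolov} give high-order sliding for sums of smooth functions, with logarithmic losses.

Our outer loop builds on the accelerated extragradient method of Monteiro and Svaiter \cite{ms}, whose logarithmic overhead was removed in \cite{carmon,kovalev}.
We borrow the damped weight $b\le a_k$ and the multiplicative step update from Carmon et al.\ \cite{carmon}; Jiang and Mokhtari \cite{jiang} combine these with backtracking.
The contraction in \eqref{eq:model} follows Doikov and Nesterov \cite{contracting}, and \eqref{eq:center} is an extragradient correction in the manner of Solodov and Svaiter \cite{hpe}.
Without splitting, the count $\bigO(\sqrt{\delta t}+t^{2/7})$ is due to Chen et al.\ \cite{chen}, and Agafonov et al.\ \cite{agafonov} give a parameter-free version.

When these accelerated Newton methods are applied to \eqref{eq:prob}, each step is itself a constrained nonsmooth problem.
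What is new here is that all the steps together cost about as many sweeps as one execution of ADMM.
The mixing of rejected runs is what makes this possible without knowledge of the smoothness constants.

\section{Technical preliminaries and assumptions}\label{sec:prelim}

The next two lemmas use only the update rules. They are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Mixing]\label{lem:mix}
At trial $m$ of stage $k$,
\[
\lambda_m\le b\le\min\{a_k,\sqrt2\lambda_m\},\qquad
\|d\|^2\le P,\qquad \|\hat x-v^k\|^2\le2P,\qquad
\|\tilde y-y^k\|\le8\tau_k\sqrt S.
\]
If $m\ge1$, the value of $S$ at trial $m-1$ is at most $9$ times its value at trial $m$.
If the trial is accepted, then $\|v^{k+1}-v^k\|\le\frac{11}{10}\sqrt{E_k}$.
\end{lemma}

When $m_k\ge1$, a superscript $\circ$ marks the quantities of the last rejected trial, $m_k-1$.
Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:last}
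b^\circ\le3\cdot2^{-m_k}a_k,\qquad S^\circ\le9E_k .
\end{equation}

\begin{lemma}[Weights]\label{lem:weights}
Let $t\ge1$. Suppose stages $1,\dots,K$ have been completed and $A_K<t$.
Let $n=\sum_{k\le K}(m_k+1)$ be the number of trials.
\begin{enumerate}
\item For $k\le K$ we have $a_k\le2t$. For $2\le k\le K$ we have $a_k\le2b_{k-1}$ and $\tau_k\le\min\{\frac23,\,2\tau_{k-1},\,a_k/A_k\}$.
\item The number of sweeps is at most $(1+4\eta)t+n+4$.
\item $n\le\frac3\eta\big(\log_2(2t)+\sum_{k\le K}m_k\big)$.
\item $\sum_{k=2}^Ka_kA_k^{-\theta}\le\frac{7t^{1-\theta}}{1-\theta}$ for $0<\theta<1$, and $\sum_{k=2}^Ka_k/A_k\le7(1+\log(7t)+m_1)$.
\end{enumerate}
\end{lemma}

\subsection{Assumptions}

\begin{assumption}[Saddle point]\label{as:saddle}
There are a solution $w^\star=(x^\star,z^\star)$ of \eqref{eq:prob} and a vector $u^\star$ such that $F(w)+\rho\ip{u^\star}{r(w)}\ge p^\star$ for all $w$.
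\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The functions $f_1$ and $g$ are proper, closed and convex.
The function $f_2$ is finite and convex, with a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}[Subproblems]\label{as:sub}
We have $\Theta^k\succeq0$ and $0\preceq\Psi^j\preceq\bar\Psi$.
The subproblem solvers return points as specified in Algorithm~\ref{alg:run}, with $\varepsilon^j\ge0$ and $\sum_j\varepsilon^j<\infty$.
\end{assumption}

Put $C_\star=2+\|x^\star\|+\|z^\star\|$ and $\cE=C_\star\sum_j\varepsilon^j$.
Let $\cE_k$ be the part of $\cE$ that comes from stage $k$.
From now on,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac\sigma2\|x^1-x^\star\|^2+\frac\rho2\|N(z^1-z^\star)\|^2+\frac12\|w^1-w^\star\|^2_{\bar\Psi}+\cE,
\qquad R^2=\frac{2\Gamma+\rho\|u^\star\|^2}{\sigma},
\end{equation}
and $\cB$ is the closed ball of radius $10R$ about $x^\star$.
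Proposition~\ref{prop:bounded} will show that $y^k\in\cB$ under Assumptions~\ref{as:saddle}--\ref{as:sub}.

\begin{assumption}[Model error]\label{as:model}
There are $\delta,L\ge0$ and $\nu\in(0,1]$ such that, for all $k$ and all $x\in\cB$,
\[
\|\nabla f_2(x)-\nabla f_2(y^k)-\Theta^k(x-y^k)\|\le\delta\|x-y^k\|+L\|x-y^k\|^{1+\nu}.
\]
\end{assumption}

For \emph{every} bounded sequence $\Theta^k$, Assumption~\ref{as:model} holds with $L=0$ and some finite $\delta$.
If $\nabla^2f_2$ is $\nu$-H\"older on $\cB$ with constant $L$, it holds with $\delta=\sup_k\|\Theta^k-\nabla^2f_2(y^k)\|$.
The algorithm does not use $(\delta,L,\nu)$, so our bounds hold for all valid triples at once.

\section{Sublinear convergence with optimal oracle complexity}\label{sec:main}

Our main result is the following.

\begin{theorem}[Convergence and oracle complexity]\label{thm:main}
Suppose Assumptions~\ref{as:saddle}--\ref{as:model} hold, and define $\Gamma$ and $R$ by \eqref{eq:Gamma}.
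For every $t\ge1$, Algorithm~\ref{alg:main} has a first stage $K$ with $A_{K+1}\ge t$, and
\begin{equation}\label{eq:accuracy}
F(\bar w^{K+1})-p^\star\le\frac\Gamma t,\qquad
\|M\bar x^{K+1}+N\bar z^{K+1}\|\le\frac2t\sqrt{\frac\Gamma\rho+\|u^\star\|^2}.
\end{equation}
Stages $1,\dots,K$ use at most $(1+4\eta)t+n+4$ sweeps, $n$ matrices $\Theta^k$, and $2n$ values and $2n$ gradients of $f_2$, where the number $n$ of trials satisfies
\begin{equation}\label{eq:count}
n\le\frac C\eta\left[\log(2t)+\Big(\frac{\delta t}{\sigma}\Big)^{1/2}+\Big(\frac{LR^\nu t}{\sigma}\Big)^{\frac{2}{4+3\nu}}\right].
\end{equation}
\end{theorem}

The bounds \eqref{eq:accuracy} are those of \eqref{eq:target}, with $\Theta^1$ replaced by $\sigma I$ for an arbitrary $\sigma>0$ and with no term for the variation of the metrics.
For instance, with exact solves, $\Psi^j_x=0$, a constant $\Psi_z^j$ and $\sigma\le\theta_{\min}$, our $\Gamma$ is no larger than that of \cite{geni}.
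Rejected trials are included in all the counts.

\subsection{The value of accurate curvature}

In Theorem~\ref{thm:main}, the quality of $\Theta^k$ determines how often the model must be rebuilt.
With $\nu=1$ and $\epsilon=\sigma R^2/(2t)\ge\Gamma/t$, the last two terms of \eqref{eq:count} are of order
\[
\sqrt{\delta R^2/\epsilon}+(LR^3/\epsilon)^{2/7}.
\]
Taking $\Theta^k=0$ recovers the order of first-order sliding, while exact Hessians leave only the second term.
A known lower bound shows that neither term can be improved.

\begin{proposition}[Optimality]\label{prop:lower}
Fix $\delta,L\ge0$, $\sigma,R_0>0$ and $t\ge1$.
Consider any deterministic method that learns about $f_2$ only by querying values, gradients and psd Hessian approximations.
Count its output as a query, and allow it unlimited other computation.
There is an instance with $R\le R_0$, whose approximations satisfy the inequality of Assumption~\ref{as:model} with $(\delta,L,1)$, on which suboptimality $\Gamma/t$ requires at least
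$c_0[(\delta t/\sigma)^{1/2}+(LR_0t/\sigma)^{2/7}]$ queries.
\end{proposition}

Appendix~\ref{app:main} deduces this from the theorem of Arjevani, Shamir and Shiff \cite{ass}.

\subsection{Our approach}

As in \cite{ouyang,geni}, we work with a gap function.
For a test multiplier $\hat u$ and a state $s=(z,u,c)$, define
\begin{align*}
Q_{\hat u}(w)&=F(w)-p^\star+\rho\ip{\hat u}{r(w)},\\
G_{\hat u}(w)&=Q_{\hat u}(w)-f_2(x)+f_2(x^\star),\\
V_{\hat u}(s)&=\tfrac\rho2\|N(z-z^\star)\|^2+\tfrac\rho2\|u-\hat u\|^2+\tfrac12\|c-w^\star\|^2_{\bar\Psi}.
\end{align*}
All three are convex, $V_{\hat u}\ge0$, and $Q_{u^\star}\ge0$.

We never claim that a run solves its model problem accurately.
Every run is compared with the same point $w^\star$, so the terms $V_{\hat u}$ telescope over the whole computation.

This creates one difficulty.
The exponent $2/7$ comes from showing that a rejected step, which must be long, forces a large decrease in a Lyapunov function.
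For exact proximal steps, halving the step size at most halves the length of the step, so the accepted step is long too.
No such comparison is available for truncated ADMM runs.
Mixing supplies a substitute, namely $S^\circ\le9E_k$.

\subsection{Controlling the gap function}

\begin{lemma}[One run]\label{lem:run}
Suppose Assumptions~\ref{as:saddle}--\ref{as:sub} hold.
Let $\phi$ be a convex quadratic and $(w,s')=\mathrm{Run}(\phi,v,\lambda,s)$, with $w=(x,z)$.
For every $\hat u$,
\[
\lambda\big[G_{\hat u}(w)+\ip{\nabla\phi(x)}{x-x^\star}\big]+\sigma\ip{x-v}{x-x^\star}
\le V_{\hat u}(s)-V_{\hat u}(s')+C_\star\sum_j\varepsilon^j,
\]
where $j$ ranges over the sweeps of the run.
\end{lemma}

\begin{proof}
Consider a sweep from $(z,u,c)$ to $(z^+,u^+,c^+)$, and put
\[
J(w^+)=G_{\hat u}(w^+)+\ip{\nabla\phi(x^+)+\tfrac\sigma\lambda(x^+-v)}{x^+-x^\star},\qquad r^+=r(w^+)=u^+-u.
\]
Apply Definition~\ref{def:inexact} at $x^\star$ and at $z^\star$, and add.
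Since $Mx^++Nz+u=u^+-N(z^+-z)$ and $M(x^+-x^\star)=r^+-N(z^+-z^\star)$, this gives
\begin{align*}
J(w^+)\le{}&\rho\ip{\hat u-u^+}{r^+}+\rho\ip{N(z^+-z)}{r^+-N(z^+-z^\star)}\\
&+\ip{\Psi^j(c-w^+)}{w^+-w^\star}+C_\star\varepsilon^j.
\end{align*}
The first two terms on the right sum to
\[
\tfrac\rho2\big(\|u-\hat u\|^2-\|u^+-\hat u\|^2+\|N(z-z^\star)\|^2-\|N(z^+-z^\star)\|^2-\|r^+-N(z^+-z)\|^2\big).
\]
By \eqref{eq:center}, the third term equals
\[
\tfrac12\|c-w^\star\|_{\bar\Psi}^2-\tfrac12\|c^+-w^\star\|^2_{\bar\Psi}+\tfrac12\|c^+-c\|^2_{\bar\Psi}-\|w^+-c\|^2_{\Psi^j}.
\]
Moreover,
\[
\|c^+-c\|^2_{\bar\Psi}=\ip{\Psi^j(w^+-c)}{c^+-c}\le\|w^+-c\|_{\Psi^j}\|c^+-c\|_{\bar\Psi},
\]
so $\|c^+-c\|_{\bar\Psi}\le\|w^+-c\|_{\Psi^j}$. Hence
\[
J(w^+)\le V_{\hat u}(z,u,c)-V_{\hat u}(z^+,u^+,c^+)+C_\star\varepsilon^j.
\]
Sum over the $T$ sweeps and multiply by $\lambda/T\le1$.
The function $J$ is convex because $\nabla\phi$ is affine with psd linear part.
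Jensen's inequality for $J$ and for $V_{\hat u}$ finishes the proof.
\end{proof}

\begin{lemma}[One trial]\label{lem:trial}
Suppose Assumptions~\ref{as:saddle}--\ref{as:sub} hold.
At any trial of stage $k$, accepted or not, the point $\bar w'=(A_k\bar w^k+b\hat w)/(A_k+b)$ satisfies, for every $\hat u$,
\begin{equation}\label{eq:trial}
\begin{aligned}
&(A_k+b)Q_{\hat u}(\bar w')+V_{\hat u}(\hat s)+\sigma P+B\\
&\qquad\le A_kQ_{\hat u}(\bar w^k)+V_{\hat u}(s^k)+\cE_k-\sigma\ip{d}{v^k-x^\star}+b\ip{e}{\hat x-x^\star}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Average Lemma~\ref{lem:run} over the runs of the stage with weights $\pi_i$.
By convexity,
\begin{equation}\label{eq:mixed}
b\big[G_{\hat u}(\hat w)+\ip{\nabla\phi_k(\hat x)}{\hat x-x^\star}\big]+\sigma P+\sigma\ip{d}{v^k-x^\star}
\le V_{\hat u}(s^k)-V_{\hat u}(\hat s)+\cE_k.
\end{equation}
With $\gamma=b/a_k\in(0,1]$ we have
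\begin{equation}\label{eq:segment}
(A_k+b)\bar x'=(1-\gamma)A_k\bar x^k+\gamma(A_k+a_k)\tilde y,
\end{equation}
and the two coefficients on the right sum to $A_k+b$.
Convexity of $f_2$ gives
\begin{align*}
&(A_k+b)f_2(\bar x')-A_kf_2(\bar x^k)-bf_2(x^\star)\\
&\qquad\le\gamma A_k\big(f_2(\tilde y)-f_2(\bar x^k)\big)+\gamma a_k\big(f_2(\tilde y)-f_2(x^\star)\big)\\
&\qquad\le\gamma\ip{\nabla f_2(\tilde y)}{A_k(\tilde y-\bar x^k)+a_k(\tilde y-x^\star)}-\gamma A_kD(\bar x^k,\tilde y)\\
&\qquad=b\ip{\nabla\phi_k(\hat x)+e}{\hat x-x^\star}-B.
\end{align*}
Add $(A_k+b)G_{\hat u}(\bar w')-A_kG_{\hat u}(\bar w^k)\le bG_{\hat u}(\hat w)$ and apply \eqref{eq:mixed}.
\end{proof}

The Lyapunov function is
\[
\Phi_k(\hat u)=A_kQ_{\hat u}(\bar w^k)+V_{\hat u}(s^k)+\tfrac\sigma2\|v^k-x^\star\|^2 .
\]
By \eqref{eq:Gamma}, $\Phi_1(0)+\cE=\Gamma$ and $\Phi_1(u^\star)+\cE=\sigma R^2/2$.

\begin{proposition}[Descent and boundedness]\label{prop:bounded}
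Under Assumptions~\ref{as:saddle}--\ref{as:sub}, every stage ends after finitely many trials.
For all $k$ and $\hat u$,
\begin{equation}\label{eq:descent}
\Phi_{k+1}(\hat u)+\frac\sigma8\sum_{i\le k}E_i\le\Phi_1(\hat u)+\sum_{i\le k}\cE_i .
\end{equation}
In particular, $\|v^k-x^\star\|\le R$ and $\sum_kE_k\le4R^2$.
The points $\hat x^k,\bar x^k,y^k,\tilde y^k$ lie in $\cB$, and so do the points $\hat x^\circ,\tilde y^\circ$ of every stage with $m_k\ge1$.
\end{proposition}

\begin{proof}
Fix a stage $k$.
Since $w^\star$ minimizes $Q_{u^\star}$, we have $G_{u^\star}(w)\ge-\ip{\nabla f_2(x^\star)}{x-x^\star}$ for all $w$.
Lemma~\ref{lem:run} and the monotonicity of $\nabla\phi_k$ then give
\[
\lambda_i\ip{\nabla\phi_k(x^\star)-\nabla f_2(x^\star)}{x_i-x^\star}+\sigma\ip{x_i-v^k}{x_i-x^\star}\le V_{u^\star}(s^k)+\cE.
\]
As $\lambda_i\le a_k$, the points $x_i$ stay in a bounded set during the stage, and so do the points $\tilde y$.
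By \eqref{eq:model},
\begin{equation}\label{eq:e}
e=\nabla f_2(\tilde y)-\nabla f_2(y^k)-\Theta^k(\tilde y-y^k).
\end{equation}
Local Lipschitz continuity and Lemma~\ref{lem:mix} thus bound $\|e\|$ by a multiple of $\sqrt E$ that does not depend on $m$.
Since $b\le\sqrt2\,2^{-m}a_k$, some trial is accepted.

Now take the accepted trial.
The last two terms of \eqref{eq:trial} equal
\begin{align*}
&-\sigma\ip{v^{k+1}-v^k}{v^k-x^\star}+b\ip{e}{\hat x-v^k}\\
&\qquad=\tfrac\sigma2\|v^k-x^\star\|^2-\tfrac\sigma2\|v^{k+1}-x^\star\|^2+\tfrac\sigma2\|v^{k+1}-v^k\|^2+b\ip{e}{\hat x-v^k}.
\end{align*}
By Lemma~\ref{lem:mix} and the acceptance test,
\[
\tfrac\sigma2\|v^{k+1}-v^k\|^2+b\ip{e}{\hat x-v^k}\le\Big(\tfrac{121}{200}+\tfrac{\sqrt2}{10}\Big)\sigma E_k\le\tfrac34\sigma E_k .
\]
Since $\sigma P+B=\sigma E_k-\sigma E_{k-1}/8$, we obtain
\[
\Phi_{k+1}(\hat u)+\tfrac\sigma4E_k\le\Phi_k(\hat u)+\tfrac\sigma8E_{k-1}+\cE_k.
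\]
Summing proves \eqref{eq:descent}.
For $\hat u=u^\star$ every term of $\Phi_k$ is nonnegative, which gives the bounds on $v^k$ and $\sum_kE_k$.

Finally, Lemma~\ref{lem:mix} and \eqref{eq:last} place both $\hat x^k$ and $\hat x^\circ$ within $\sqrt{18E_k}\le9R$ of $v^k$, so they lie in $\cB$.
The other points are convex combinations of these and $x^1$.
\end{proof}

\begin{lemma}[Rejections]\label{lem:reject}
Under Assumptions~\ref{as:saddle}--\ref{as:model}, every stage with $m_k\ge1$ satisfies
\[
2^{m_k}\le C\,\frac{a_k}{\sigma}\Big(\delta\tau_k+L\tau_k^{1+\nu}E_k^{\nu/2}\Big).
\]
\end{lemma}

\begin{proof}
Trial $m_k-1$ was rejected and $\tilde y^\circ\in\cB$.
By \eqref{eq:e}, Assumption~\ref{as:model} and Lemma~\ref{lem:mix},
\[
\frac\sigma{10}\sqrt{S^\circ}\le\frac\sigma{10}\sqrt{E^\circ}<b^\circ\|e^\circ\|
\le b^\circ\Big(8\delta\tau_k\sqrt{S^\circ}+L\big(8\tau_k\sqrt{S^\circ}\big)^{1+\nu}\Big).
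\]
In particular $S^\circ>0$. Divide by $\sqrt{S^\circ}$ and use \eqref{eq:last}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Cost.}
Let $K$ be any index with $A_K<t$, and put $\alpha=2/(4+3\nu)\in[\frac27,\frac12)$.
If $m\ge1$ and $2^m\le p+q$ with $p,q\ge0$, then $\max\{p,q\}\ge2^{m-1}$, so $m\le C(p^{1/2}+q^\alpha)$.
Lemma~\ref{lem:reject} therefore yields, for every $k$,
\begin{equation}\label{eq:mk}
m_k\le C\Big(\frac\delta\sigma\Big)^{1/2}(a_k\tau_k)^{1/2}
+C\Big(\frac L\sigma\Big)^{\alpha}\big(a_k\tau_k^{1+\nu}\big)^{\alpha}E_k^{\nu\alpha/2}.
\end{equation}
We have $a_1=\tau_1=1$, and $\tau_k\le a_k/A_k$ for $k\ge2$.
By Lemma~\ref{lem:weights}(4),
\begin{equation}\label{eq:sqrt}
\sum_{k\le K}(a_k\tau_k)^{1/2}\le1+\sum_{k=2}^Ka_kA_k^{-1/2}\le15\sqrt t .
\end{equation}
Next put $\theta=(1+\nu)/(2+\nu)\le\frac23$, and note that $(2+\nu)\alpha+\nu\alpha/2=1$.
H\"older's inequality, Lemma~\ref{lem:weights}(4) and Proposition~\ref{prop:bounded} give
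\begin{align*}
\sum_{k=2}^K\big(a_k\tau_k^{1+\nu}\big)^\alpha E_k^{\nu\alpha/2}
&\le\sum_{k=2}^K\big(a_kA_k^{-\theta}\big)^{(2+\nu)\alpha}E_k^{\nu\alpha/2}\\
&\le\big(21\,t^{1/(2+\nu)}\big)^{(2+\nu)\alpha}(4R^2)^{\nu\alpha/2}\le C(R^\nu t)^\alpha .
\end{align*}
The term $k=1$ obeys the same bound, because $E_1\le4R^2$ and $t\ge1$.
Summing \eqref{eq:mk} and applying Lemma~\ref{lem:weights}(3) proves \eqref{eq:count} for this $K$.

Since $K\le n$, only finitely many $K$ satisfy $A_K<t$.
The largest of them is the first with $A_{K+1}\ge t$, and we now fix it.
The number of sweeps is bounded by Lemma~\ref{lem:weights}(2).
Each stage needs $\Theta^k$, $\nabla f_2(y^k)$ and $f_2(\bar x^k)$, and each trial needs $f_2(\tilde y)$ and $\nabla f_2(\tilde y)$.
This gives the remaining counts.

\emph{Accuracy.}
Taking $\hat u=0$ in \eqref{eq:descent} gives $A_{K+1}(F(\bar w^{K+1})-p^\star)\le\Gamma$, which implies the first bound in \eqref{eq:accuracy}.

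Let $u^k$ be the multiplier in the state $s^k$.
Run $i$ of stage $k$ returns the multiplier $u^k+\lambda_ir(w_i)$.
Hence $u^{k+1}=u^k+b\,r(\hat w)$, and by induction $u^{K+1}=A_{K+1}r(\bar w^{K+1})$.
Taking $\hat u=u^\star$ in \eqref{eq:descent} gives $\|u^{K+1}-u^\star\|^2\le2\Gamma/\rho+\|u^\star\|^2$. Thus
\[
\|u^{K+1}\|^2\le2\|u^{K+1}-u^\star\|^2+2\|u^\star\|^2\le4\big(\Gamma/\rho+\|u^\star\|^2\big),
\]
and the second bound follows. \qed

\section{Polylogarithmic complexity for quasi-self-concordant losses}\label{sec:qsc}

For many statistical losses, the Hessian changes slowly relative to its own size \cite{bach,doikov}.
Algorithm~\ref{alg:main} benefits from this without modification.

\begin{assumption}[Quasi-self-concordance]\label{as:qsc}
The function $f_2$ is $C^3$, and there are $\beta,\delta\ge0$ such that, for all $x,p,q$ and $k$,
\[
|\nabla^3f_2(x)[p,p,q]|\le\beta\|p\|^2_{\nabla^2f_2(x)}\|q\|,\qquad
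\|\Theta^k-\nabla^2f_2(y^k)\|\le\delta .
\]
\end{assumption}

\begin{theorem}\label{thm:qsc}
Suppose Assumptions~\ref{as:saddle}--\ref{as:sub} and~\ref{as:qsc} hold.
Let $\Lambda=\max_{x\in\cB}\|\nabla^2f_2(x)\|$ and $\ell=\log\big((2+(\Lambda+\delta)/\sigma)\,t\big)$.
Then the conclusions of Theorem~\ref{thm:main} hold with \eqref{eq:count} replaced by
\[
n\le\frac C\eta\left[\ell+\beta R\,\ell^2+\Big(\frac{\delta t}\sigma\Big)^{1/2}\right].
\]
\end{theorem}

With exact Hessians, both the accuracy and the smoothness constant enter the number of evaluations only through logarithms.

\subsection{Our approach}

We show that the Bregman term $B$ pays for the Taylor error once $\tau_k$ and $\tau_{k-1}$ are small compared with $1/(\beta R)$.
We use two standard estimates; see, for example, \cite{doikov}.
By Gr\"onwall's inequality, Assumption~\ref{as:qsc} implies $\nabla^2f_2(x)\preceq\exp(\beta\|x-x'\|)\nabla^2f_2(x')$ for all $x,x'$.
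With $H=\nabla^2f_2(y)$, Taylor's formula with integral remainder then gives
\begin{align}
\|\nabla f_2(y+\Delta)-\nabla f_2(y)-H\Delta\|&\le\tfrac\beta2\exp(\beta\|\Delta\|)\,\|\Delta\|_H^2,\label{eq:taylor}\\
D(x,x')&\ge\tfrac12\exp(-\beta\varrho)\,\|x-x'\|_H^2,\label{eq:breg}
\end{align}
where \eqref{eq:breg} holds whenever the segment $[x,x']$ lies within distance $\varrho$ of $y$.

\subsection{A sufficient condition for acceptance}

\begin{lemma}\label{lem:qsc}
Under the hypotheses of Theorem~\ref{thm:qsc}, let $k\ge2$, $m_k\ge1$ and $\chi_k=\beta R(\tau_k+\tau_{k-1})$.
Then $2^{m_k}\le480\,\delta a_k\tau_k/\sigma$ or $\chi_k\ge c_0$.
\end{lemma}

\begin{proof}
A rejection requires $e^\circ\ne0$, hence $\tilde y^\circ\ne y^k$, and so $R>0$.
Put $H=\nabla^2f_2(y^k)$ and $\Delta=\tilde y^\circ-y^k=\tau_k(\hat x^\circ-\hat x^{k-1})$.

The ball $\cB$ has diameter $20R$, so the segment $[\bar x^k,\tilde y^\circ]$ lies within $20R\tau_k$ of $y^k$.
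Also $\tilde y^\circ-\bar x^k=\tau_k(\hat x^\circ-\bar x^k)$ and $A_k/a_k=(1-\tau_k)/\tau_k\ge1/(3\tau_k)$.
Thus \eqref{eq:breg} gives
\begin{equation}\label{eq:q1}
b^\circ\tau_k\|\hat x^\circ-\bar x^k\|_H^2\le6\exp(20\chi_k)\,B^\circ .
\end{equation}
We also claim that
\begin{equation}\label{eq:q2}
b^\circ\tau_k\|\hat x^{k-1}-\bar x^k\|_H^2\le24\exp(20\chi_k)\,\sigma E_{k-1}.
\end{equation}
For $k=2$ the left side is zero, because $\bar x^2=\hat x^1$.
For $k\ge3$, \eqref{eq:segment} places $\bar x^k$ on the segment $[\bar x^{k-1},\tilde y^{k-1}]$.
That segment therefore lies within $20R(\tau_k+\tau_{k-1})$ of $y^k$, and the argument for \eqref{eq:q1} gives
\[
b_{k-1}\tau_{k-1}\|\hat x^{k-1}-\bar x^{k-1}\|^2_H\le6\exp(20\chi_k)\,B_{k-1}.
\]
Now $\hat x^{k-1}-\bar x^k=(A_{k-1}/A_k)(\hat x^{k-1}-\bar x^{k-1})$ and $B_{k-1}\le\sigma E_{k-1}$.
Lemma~\ref{lem:weights}(1) gives $b^\circ\le a_k\le2b_{k-1}$ and $\tau_k\le2\tau_{k-1}$.
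This proves \eqref{eq:q2}.

Together, \eqref{eq:q1} and \eqref{eq:q2} imply $b^\circ\|\Delta\|_H^2\le384\,\tau_k\exp(20\chi_k)\,\sigma E^\circ$.
By \eqref{eq:e}, \eqref{eq:taylor} and Lemma~\ref{lem:mix},
\begin{equation}\label{eq:q3}
\frac{b^\circ\|e^\circ\|}{\sigma}\le\frac{8b^\circ\delta\tau_k}{\sigma}\sqrt{E^\circ}+\omega\frac{E^\circ}{R},
\qquad \omega=192\,\chi_k\exp(40\chi_k).
\end{equation}
Choose $c_0$ so that $\chi_k<c_0$ implies $\omega\le\frac1{60}$, and suppose that both alternatives of the lemma fail.
By \eqref{eq:last}, the coefficient of $\sqrt{E^\circ}$ in \eqref{eq:q3} is then at most $\frac1{20}$.

Apply Lemma~\ref{lem:trial} to the rejected trial with $\hat u=u^\star$.
Proposition~\ref{prop:bounded} gives $\Phi_k(u^\star)+\cE_k\le\sigma R^2/2$ and $E_{k-1}/8\le R^2/2$. Hence
\[
E^\circ\le R^2+R\sqrt{E^\circ}+10R\,\frac{b^\circ\|e^\circ\|}{\sigma}\le R^2+\tfrac32R\sqrt{E^\circ}+\tfrac16E^\circ .
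\]
This forces $\sqrt{E^\circ}\le3R$.
Then \eqref{eq:q3} gives $b^\circ\|e^\circ\|\le\frac\sigma{10}\sqrt{E^\circ}$, which contradicts the rejection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qsc}}

On $\cB$ we have $0\preceq\nabla^2f_2\preceq\Lambda I$.
Assumption~\ref{as:model} therefore holds with $L=0$ and with $\Lambda+\delta$ in place of $\delta$.
Theorem~\ref{thm:main} applies, and only the new bound on $n$ remains to be proved.

Lemma~\ref{lem:reject} and $a_k\le2t$ give $m_k\le C\ell$ for all $k\le K$.
By Lemma~\ref{lem:weights}(4), $\sum_{k\le K}\tau_k\le C\ell$.
Hence at most $C\beta R\ell$ stages have $\chi_k\ge c_0$.
These stages and the first stage contribute at most $C(\ell+\beta R\ell^2)$ to $\sum_km_k$.

In every other stage, Lemma~\ref{lem:qsc} gives $m_k\le C(\delta a_k\tau_k/\sigma)^{1/2}$.
By \eqref{eq:sqrt}, those stages contribute at most $C(\delta t/\sigma)^{1/2}$.
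Lemma~\ref{lem:weights}(3) completes the proof. \qed

\section{Applications}\label{sec:apps}

We now treat the two schemes studied in \cite{geni}.
Throughout, $f_1=0$, $f_2$ is $C^2$, $M=I$, $N=-I$, $\bar\Psi=0$, and Assumptions~\ref{as:saddle}--\ref{as:sub} hold.
Asymptotic statements are for $t\to\infty$ with the problem and the parameters fixed.
Every $x$-subproblem of a run is a linear system with the same matrix,
\begin{equation}\label{eq:matrix}
\tau_k\Theta^k+(\rho+\sigma/\lambda_m)I .
\end{equation}

\subsection{Convergence of sliding NysADMM}

\begin{corollary}\label{cor:nys}
Let $\Theta^k=\nabla^2f_2(y^k)$.
Then \eqref{eq:accuracy} is reached within $(1+4\eta)t+n+4$ sweeps, where $n=o(\sqrt t)$.
If the Hessian is locally Lipschitz, then $n=\bigO(t^{2/7})$.
If $f_2$ is quasi-self-concordant, then $n=\bigO(\log^2t)$.
\end{corollary}

\begin{proof}
The Hessian is bounded and uniformly continuous on $\cB$.
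So for every $\delta>0$, Assumption~\ref{as:model} holds with $\nu=1$ and some finite $L$.
Theorem~\ref{thm:main} gives $\limsup_t n/\sqrt t\le C\eta^{-1}\sqrt{\delta/\sigma}$, and we let $\delta\to0$.
The other two claims are Theorems~\ref{thm:main} and~\ref{thm:qsc} with $\delta=0$.
\end{proof}

The logistic loss is quasi-self-concordant, with $\beta$ equal to the largest norm of a feature vector \cite{bach}.
Consider $\ell_1$-regularized logistic regression with $n_s$ samples and $n_f$ features.
If \eqref{eq:matrix} is formed and factored once per run, the total arithmetic cost is
\[
\bigO\big((n_sn_f^2+n_f^3)\log^2t+n_f^2\,t\big),
\]
and the data are read only $\bigO(\log^2t)$ times.
If the systems are instead solved by preconditioned conjugate gradients, as in \cite{zhao}, one Nystr\"om approximation serves a whole stage, although the Hessian-vector products still read the data.

\subsection{Convergence of sliding sketch-and-solve ADMM}

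\begin{corollary}
Let each $\Theta^k$ be any matrix with $0\preceq\Theta^k\preceq\nabla^2f_2(y^k)$, such as a freshly drawn Nystr\"om approximation of any rank.
For every realization, \eqref{eq:accuracy} is reached with $n=\bigO(\sqrt t)$.
If the Hessian is $2L$-Lipschitz on $\cB$ and the approximation errors are at most $\delta$, then \eqref{eq:count} holds with $\nu=1$.
\end{corollary}

\begin{proof}
Assumption~\ref{as:model} holds with the triple $(\max_{\cB}\|\nabla^2f_2\|,0,1)$ in the first case, and with $(\delta,L,1)$ in the second.
\end{proof}

The scheme in \cite{geni} estimates the error of each sketch in order to add a correction term, and its guarantee assumes \eqref{eq:variation}.
Neither is needed here.

\section{Conclusion and future work}

The $\bigO(1/t)$ guarantee of GeNI-ADMM can be obtained with arbitrarily varying Hessian approximations, nearly the same number of sweeps, and an optimal number of evaluations of the loss.
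The results are theoretical, and we have not tested the method numerically.
We do not claim that the term $\beta R\ell^2$ in Theorem~\ref{thm:qsc} is optimal.
It also remains to extend the analysis to linear convergence under strong convexity, and to tune $\rho$ and $\sigma$ automatically.

\appendix
\section{Deferred proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\paragraph{Proof of Lemma~\ref{lem:mix}.}
Let $Z_m=1+8+\dots+8^m$.
Since $\lambda_m\le\lambda_i\le a_k$, we have $\lambda_m\le b\le a_k$. Also
\[
\sum_i\pi_i\lambda_i^2=\frac{a_k^2}{Z_m}\sum_{i\le m}2^i\le\frac{2^{m+1}a_k^2}{8^m}=2\lambda_m^2 .
\]
The Cauchy--Schwarz inequality now gives $b\le\sqrt2\lambda_m$, $\|d\|^2\le P$, and
\[
\|\hat x-v^k\|\le b^{-1}\sum_i\pi_i\lambda_i\|x_i-v^k\|\le\sqrt{2P}.
\]
The product $Z_mP$ is nondecreasing in $m$, and $Z_m\le9Z_{m-1}$.
So $P$, and hence $S$, decreases by at most a factor of $9$ from one trial to the next.
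At an accepted trial, $\|v^{k+1}-v^k\|\le\sqrt P+\frac1{10}\sqrt{E_k}\le\frac{11}{10}\sqrt{E_k}$.

Applying these bounds to stage $k-1$ gives $\|v^k-\hat x^{k-1}\|\le(\frac{11}{10}+\sqrt2)\sqrt{E_{k-1}}$.
For $k=1$ both sides are zero. Therefore
\[
\|\hat x-\hat x^{k-1}\|\le\sqrt{2P}+\big(\tfrac{11}{10}+\sqrt2\big)\sqrt{E_{k-1}}
\le\sqrt{2+8\big(\tfrac{11}{10}+\sqrt2\big)^2}\,\sqrt S\le8\sqrt S .
\]
It remains to note that $\tilde y-y^k=\tau_k(\hat x-\hat x^{k-1})$. \qed

\paragraph{Proof of Lemma~\ref{lem:weights}.}
Call stage $i$ \emph{good} if $m_i=0$, and \emph{bad} otherwise.
In a good stage, $b_i=a_i$ and $a_{i+1}-a_i=\eta b_i$.
In a bad stage, $a_{i+1}-a_i\le-a_i/2$.
Hence, for $i_0\le k$,
\begin{equation}\label{eq:W}
a_k+\frac12\sum_{i_0\le i<k,\ i\text{ bad}}a_i\le a_{i_0}+\eta A_k .
\end{equation}

(1) Taking $i_0=1$ gives $a_k\le1+\eta t\le2t$.
For $k\ge2$, either $a_k=(1+\eta)b_{k-1}$, or $a_k=2^{-m_{k-1}}a_{k-1}\le b_{k-1}$.
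Thus $a_k\le2b_{k-1}\le2\min\{A_k,a_{k-1}\}$.
It follows that $\tau_k\le\frac23$ and $\tau_k\le2a_{k-1}/(A_{k-1}+2a_{k-1})\le2\tau_{k-1}$.
The bound $\tau_k\le a_k/A_k$ is immediate.

(2) The weights of the runs in stage $i$ sum to $b_i$ if the stage is good, and to less than $2a_i$ in any case.
By \eqref{eq:W} with $i_0=1$, the total weight of all runs is at most
\[
A_K+2\sum_{i<K,\ i\text{ bad}}a_i+2a_K\le A_K+4(1+\eta A_K)\le(1+4\eta)t+4.
\]
Rounding up adds at most one sweep per trial.

(3) Let $\mu=\sum_{k\le K}m_k$, and let $n_g$ be the number of good stages before stage $K$.
Then $(1+\eta)^{n_g}2^{-\mu}\le a_K\le2t$.
Since $\log_2(1+\eta)\ge\eta$, we get $n_g\le(\log_2(2t)+\mu)/\eta$.
There are at most $\mu$ bad stages, so $n=K+\mu\le1+n_g+2\mu$, which gives the claim.

(4) For $k\ge2$ let $U_k=\sum_{i=2}^ka_i$.
By \eqref{eq:W} with $i_0=2$, and since $a_2\le2A_2$,
\[
U_k\le A_k+2(a_2+\eta A_k)\le7A_k .
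\]
Comparing with an integral,
\[
\sum_{k=2}^Ka_kA_k^{-\theta}\le7^\theta\sum_{k=2}^Ka_kU_k^{-\theta}\le\frac{7^\theta U_K^{1-\theta}}{1-\theta}\le\frac{7t^{1-\theta}}{1-\theta}.
\]
In the same way, $\sum_{k=2}^Ka_k/A_k\le7(1+\log(U_K/a_2))$, and $a_2\ge2^{-m_1}$. \qed

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\paragraph{Proof of Proposition~\ref{prop:lower}.}
We use the following result \cite[Theorem 2]{ass}.
Let $\mu_1,\mu_2,R_0,\epsilon>0$, and fix a deterministic method that queries values, gradients and Hessians.
Then there is a convex, twice differentiable function, in some finite dimension, with $\mu_1$-Lipschitz gradient, $\mu_2$-Lipschitz Hessian and a minimizer within $R_0$ of the starting point, on which the method needs at least
\[
c_0\min\big\{(\mu_1R_0^2/\epsilon)^{1/2},\ (\mu_2R_0^3/\epsilon)^{2/7}\big\}
\]
queries to reach suboptimality $\epsilon$.

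Take this function as $f_2$, with $f_1=g=0$, $M=N=0$, $\bar\Psi=0$, $u^\star=0$ and $\cE=0$.
Then $R\le R_0$ and $\Gamma/t\le\epsilon:=\sigma R_0^2/(2t)$.
If $L>0$, choose $\mu_2=2L$, let $\mu_1$ be large, and return exact Hessians.
This forces $c_0(LR_0t/\sigma)^{2/7}$ queries.
If $\delta>0$, choose $\mu_1=\delta$, let $\mu_2$ be large, and return the zero matrix as the approximation.
This forces $c_0(\delta t/\sigma)^{1/2}$ queries.
Both instances satisfy the model error bound with $(\delta,L,1)$, and the larger of the two counts is at least half their sum. \qed

\end{document}
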